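\documentclass[runningheads]{llncs}
\usepackage[margin=1.0in]{geometry}
\usepackage{amsmath,amssymb,bm,booktabs}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\sample}{\mathcal{S}}
\newcommand{\vsigma}{{\bm{\sigma}}}
\newcommand{\era}{\hat{\mathsf{R}}}
\newcommand{\mera}{\hat{\mathsf{R}}^{n}_{m}}
\newcommand{\ws}{\hat{\sigma}}
\newcommand{\ev}{\hat{v}}
\newcommand{\cube}{\{-1,1\}^m}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}

\begin{document}
\title{Empirical Bernstein bounds of optimal order\\ for Monte Carlo Rademacher Averages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Empirical Bernstein bounds for Monte Carlo Rademacher Averages}
\maketitle

\begin{abstract}
We prove new confidence bounds for the Empirical Rademacher Average of a set of functions on $m$ points, when it is estimated from $n$ Monte Carlo trials. The best available bounds have error of order $\ws/\sqrt{nm}$, where $\ws^2$ is the empirical wimpy variance. We replace $\ws^2$ by the sample variance of the $n$ computed suprema, which can be smaller by an arbitrary factor, and we obtain the optimal leading constant. The wimpy variance is left only in a term of order $\ws/(n\sqrt m)$. With a larger leading constant, this term improves to $\ws/(n\sqrt{m\ln n})$. We combine these results into one bound that is never larger than the known sub-Gaussian bound at the same confidence. We then show that, for every $n$, its order is optimal among monotone bounds based on the same statistics. The proofs rest on a covariance inequality for Rademacher suprema and on an empirical Bernstein inequality in which a one-sided third moment takes the place of the range.
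\end{abstract}

\section{Introduction}

Rademacher Averages give data-dependent bounds on the largest error made when the expectations of a set of functions $\F$ are estimated from a sample of size $m$~\cite{BM02}. The Empirical Rademacher Average (ERA) is a mean of suprema over $2^m$ sign vectors. In practice it is replaced by the mean over $n$ random sign vectors, the $n$-Monte Carlo Empirical Rademacher Average ($n$-MCERA). Every trial costs one optimization over $\F$, so one wants the smallest certified error for a given $n$.

Pellegrina~\cite{Pel20} used self-bounding functions to bound this error in terms of the empirical wimpy variance $\ws^2$, the largest mean square of a function of $\F$ on the sample; see also~\cite{CR20}. Pellegrina and Vandin~\cite{PV21} improved the error to $\sqrt{4\ws^2\ln(1/\delta)/(nm)}$ at confidence $1-\delta$. The inequality of Klein and Rio~\cite{KR05} lowers the constant $4$ to $2$ at the price of additional terms.

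All these bounds treat a trial as if its variance were of order $\ws^2/m$. The true variance of a supremum is often much smaller, a phenomenon known as superconcentration~\cite{Cha14}. For Gaussian processes, the lower tail of the supremum is sub-Gaussian in its true variance~\cite{PV18}. This fails for random signs: for the indicators of single sample points, the supremum leaves its usual value only when all signs are negative. Moreover, the true variance is unknown. One can apply an empirical Bernstein inequality~\cite{AMS09,MP09} to the $n$ trials, but its second term is the range of a trial divided by $n$, which does not decrease with $m$.

\textbf{Our contributions.}
We show that the trials behave as if their range were of order $\ws/\sqrt m$. Let $\ev/m$ be the sample variance of the $n$ suprema and let $L=\ln(1/\delta)<n$. Our main result, Theorem~\ref{thm:main}, states that with probability at least $1-\delta$ the ERA exceeds the $n$-MCERA by at most
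\[
\frac{n}{n-L}\left(\sqrt{\frac{2\ev L}{nm}}+\frac{5\ws L}{2n\sqrt m}\right).
\]
It needs no assumption on the structure of $\F$ and no further optimization over $\F$. The expectation of $\ev$ is at most $2\ws^2$, and it can be smaller by an arbitrary factor.

The proof has two parts. Section~\ref{sec:eb} gives an empirical Bernstein inequality under a third-moment condition. Section~\ref{sec:props} shows that every Rademacher supremum satisfies this condition, and also Bernstein's moment condition with its true variance. The bounds to the ERA follow in Section~\ref{sec:bounds}. In Section~\ref{sec:log} we reduce the second term to $o(1/n)$, and we give a combined bound that is never larger than the one of~\cite{PV21}. Section~\ref{sec:lower} contains a matching lower bound, and Section~\ref{sec:num} a numerical comparison. The proofs are in the Appendix.

\section{Preliminaries}

Let $\F$ be a nonempty, uniformly bounded set of real functions, and let $\sample=\{s_1,\dots,s_m\}$ be a sample from their domain. The sample is fixed throughout. Probabilities refer to an $n\times m$ matrix $\vsigma$ of independent uniform signs, and $\delta\in(0,1)$. The $n$-MCERA and the ERA are
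\[
\mera\doteq\frac1n\sum_{j=1}^n\sup_{f\in\F}\frac1m\sum_{i=1}^m\vsigma_{j,i}f(s_i),
\qquad \era\doteq\E\big[\mera\big].
\]
The bounds of~\cite{Pel20} use the quantities
\[
\ws^2\doteq\sup_{f\in\F}\frac1m\sum_{i=1}^m f(s_i)^2,\qquad
\hat\nu\doteq\sup_{f\in\F}\frac1m\sum_{i=1}^m|f(s_i)|,\qquad
\hat z\doteq\sup_{f\in\F}\max_i|f(s_i)|.
\]
We assume $\ws>0$, since otherwise $\mera=\era=0$. We write $y_+=\max\{y,0\}$ and $y_-=(-y)_+$.

Let $T\subset\R^m$ be the closure of $\{m^{-1/2}(f(s_1),\dots,f(s_m)):f\in\F\}$, and let
\[
Z(x)\doteq\max_{t\in T}\langle t,x\rangle,\qquad x\in\cube .
\]
We view $Z$ as a random variable under the uniform law. The \emph{trials} $Z_1,\dots,Z_n$ are the values of $Z$ on the rows of $\vsigma$. Their mean is $\bar Z=\sqrt m\,\mera$, and $\E[Z]=\sqrt m\,\era$. We define the \emph{trial variance} and the \emph{empirical trial variance} as
\[
v\doteq\Var(Z),\qquad \ev\doteq\frac1n\sum_{j=1}^n(Z_j-\bar Z)^2 .
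\]
Thus the variance of $\mera$ is exactly $v/(nm)$.

Let $x^{(i)}$ be $x$ with its $i$-th sign reversed, let $\Delta_i(x)\doteq(Z(x)-Z(x^{(i)}))/2$, and let $\zeta\doteq\hat z/\sqrt m\le\ws$. Fix for each $x$ a maximizer $t(x)\in T$. Then $\Delta_i(x)\le x_it_i(x)$, so
\begin{equation}\label{eq:grad}
\Delta_i(x)\le\zeta,\qquad\sum_{i=1}^m(\Delta_i(x))_+^2\le\ws^2 .
\end{equation}
In particular, the Efron--Stein inequality gives $v\le\sum_i\E[\Delta_i^2]=2\sum_i\E[(\Delta_i)_+^2]\le2\ws^2$.

\section{Concentration Inequalities}

\subsection{Two classical inequalities}

\begin{theorem}[Bernstein's inequality; Corollary 2.11 of~\cite{BLM13}]\label{thm:bernstein}
Let $X_1,\dots,X_n$ be independent copies of a centered variable $X$, with mean $\bar X$. Let $c,v>0$ be such that $\E[X^2]\le v$ and $\E[X_+^k]\le\frac{k!}{2}vc^{k-2}$ for all integers $k\ge3$. Then, for $y>0$,
\[
\Pr(\bar X\ge y)\le\exp\left(-\frac{ny^2}{2(v+cy)}\right).
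\]
\end{theorem}

\begin{theorem}[Logarithmic Sobolev inequality; Theorem 5.1 of~\cite{BLM13}]\label{thm:lsi}
For every $F:\cube\to\R$, under the uniform law,
\[
\E[F^2\ln F^2]-\E[F^2]\ln\E[F^2]\le\E\sum_{i=1}^m\big(F(x)-F(x^{(i)})\big)_+^2 .
\]
\end{theorem}

\subsection{An empirical Bernstein inequality without a range}\label{sec:eb}

The next result does not involve the range of the variables, and it places no condition on their left tail.

\begin{theorem}\label{thm:eb}
Let $Y$ take finitely many real values, and let $b>0$ satisfy
\begin{equation}\label{eq:third}
\E\big[(Y-\E[Y])_+^3\big]\le b\,\E\big[(Y-\E[Y])_+^2\big].
\end{equation}
Let $Y_1,\dots,Y_n$ be independent copies of $Y$, with mean $\bar Y$, and let $s^2=\frac1n\sum_j(Y_j-\bar Y)^2$. For every $\ell\in(0,1)$, with probability at least $1-e^{-n\ell}$,
\[
(1-\ell)\big(\E[Y]-\bar Y\big)\le s\sqrt{2\ell}+b\ell .
\]
\end{theorem}

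The proof uses weights of the form $\exp(\lambda x-\psi x^2)$, as in~\cite{FGL15}, and chooses $\lambda$ after seeing the data without any loss of confidence. That such a choice can be free is an idea of Ming, Ramdas, Shen, Wang and Waudby-Smith~\cite{MRSWW26}. They treat the linear weights $1+\lambda x$, which require a one-sided bound on the variables. We adapt their first-passage argument to nonlinear weights by means of stochastic ordering.

\section{Known probabilistic bounds to the ERA}

The main bound of~\cite{Pel20} in terms of the wimpy variance states that, for $0<\varepsilon\le\era$,
\begin{equation}\label{eq:source}
\Pr\big(\era\ge\mera+\varepsilon\big)\le\exp\left(-\frac{nm\varepsilon^2}{4(\hat z\era+\ws^2)}\right).
\end{equation}
Its companion has $\hat z\hat\nu\ge\ws^2$ in place of $\ws^2$. Theorem 1.2(c) of~\cite{KR05} gives the denominator $2\ws^2+4\hat z\era+2\hat z\varepsilon$. Theorem 4.1 of~\cite{PV21} removes $\hat z\era$ from \eqref{eq:source}: with probability at least $1-\delta$,
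\begin{equation}\label{eq:silvan}
\era\le\mera+\sqrt{\frac{4\ws^2\ln(1/\delta)}{nm}} .
\end{equation}
We need the form of \eqref{eq:silvan} for the moment generating function. It belongs to the theory of weak transport inequalities~\cite{Mar96,Sam03,GRST17}, and for completeness we include a short proof by Marton's coupling.

\begin{lemma}\label{lem:mgf}
For all $\lambda\ge0$, $\E[\exp(\lambda(\E[Z]-Z))]\le\exp(\lambda^2\ws^2)$.
\end{lemma}

\section{New probabilistic bounds to the ERA}

\subsection{Moment properties of a Monte Carlo trial}\label{sec:props}

We start from a covariance inequality. It combines a covariance representation on the cube, a tool developed for concentration by Bobkov, G\"otze and Houdr\'e~\cite{BGH01}, with the one-sided bound \eqref{eq:grad}.

\begin{theorem}\label{thm:cov}
Let $G:\cube\to\R$ be a nondecreasing function of $Z$. Let $\gamma:\cube\to[0,\infty)$ satisfy
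\[
G(x)-G(x^{(i)})\le\gamma(x)\big(Z(x)-Z(x^{(i)})\big)\quad\text{whenever }Z(x)>Z(x^{(i)}).
\]
Then $\Cov(Z,G)\le(8-4\sqrt2)\,\ws^2\,\E[\gamma]$.
\end{theorem}

Choosing $G$ as in Stein's method (compare~\cite{Cha07}), we bound the higher moments of a trial by its second moment, however small the latter is.

\begin{theorem}\label{thm:moments}
Let $W=Z-\E[Z]$.
\begin{enumerate}
\item[(i)] $\E[W_+^3]\le\frac52\,\ws\,\E[W_+^2]$.
\item[(ii)] For all integers $k\ge2$,
\[
\E[W_+^k]\le\frac{k!}2\,\ws^{k-2}\,\E[W_+^2],\qquad
\E[W_-^k]\le\frac{k!}2\,(\ws+2\zeta)^{k-2}\,\E[W_-^2].
\]
\item[(iii)] If $q\in\R$, $p\in(0,1)$ and $\Pr(Z>q)\le p$, then $\E[(Z-q)_+]\le2\ws p/\sqrt{\ln(1/p)}$.
\end{enumerate}
\end{theorem}

\subsection{Bounds in terms of the trial variance}\label{sec:bounds}

The first bound implies both \eqref{eq:source} and \eqref{eq:silvan}. For small $\varepsilon$, its variance factor is the exact variance of the $n$-MCERA.

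\begin{theorem}\label{thm:tail}
For all $n\ge1$ and $\varepsilon>0$,
\begin{align*}
\Pr\big(\era\ge\mera+\varepsilon\big)&\le\exp\left(-\frac{nm\varepsilon^2}{2\min\{2\ws^2,\;v+(\sqrt m\,\ws+2\hat z)\varepsilon\}}\right),\\
\Pr\big(\era\le\mera-\varepsilon\big)&\le\exp\left(-\frac{nm\varepsilon^2}{2(v+\sqrt m\,\ws\,\varepsilon)}\right).
\end{align*}
\end{theorem}

Since $v$ is unknown, applications need a bound in terms of observed quantities. This is our main result.

\begin{theorem}\label{thm:main}
Let $L=\ln(1/\delta)$ and $n>L$. With probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\era\le\mera+\frac{n}{n-L}\left(\sqrt{\frac{2\ev L}{nm}}+\frac{5\ws L}{2n\sqrt m}\right).
\end{equation}
Also, with probability at least $1-\delta$,
\[
\era\ge\mera-\frac{n}{n-L}\left(\sqrt{\frac{2\ev L}{nm}}+\frac{3\ws L}{n\sqrt m}+\frac{6\hat zL}{nm}\right).
\]
\end{theorem}

For every fixed $\F$ and $\sample$ with $v>0$, the error in \eqref{eq:main} is almost surely asymptotic to $\sqrt{2vL/(nm)}$ as $n\to\infty$. By the Central Limit Theorem, the true $(1-\delta)$-quantile of $\era-\mera$ is asymptotic to $\Phi^{-1}(1-\delta)\sqrt{v/(nm)}$ for $\delta<1/2$, where $\Phi$ is the standard normal distribution function. The ratio of the two tends to $1$ as $\delta\to0$. For \eqref{eq:silvan} the same limit is $\sqrt{2\ws^2/v}$, which is at least $1$ and can be arbitrarily large.

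\subsection{A smaller second term, and a bound for every $n$}\label{sec:log}

The second term of \eqref{eq:main} pays for values of $Z$ that are too rare to appear among the trials. By Theorem~\ref{thm:moments}(iii), their contribution to the ERA is in fact $o(1/n)$.

\begin{theorem}\label{thm:log}
Let $L=\ln(2/\delta)$ and $n>4L$. With probability at least $1-\delta$,
\begin{equation}\label{eq:log}
\era\le\mera+(1+\sqrt2)\sqrt{\frac{\ev L}{nm}}+\frac{8\ws L}{n\sqrt{m\ln(n/(4L))}} .
\end{equation}
\end{theorem}

For small $n$, \eqref{eq:silvan} may be better than \eqref{eq:main} and \eqref{eq:log}. We can take the minimum of the three without weakening \eqref{eq:silvan} at all. To describe the resulting rate, define for $\ell>0$
\[
\omega(\ell)\doteq\begin{cases}\ell/\sqrt{\ln(e/\ell)}&\text{if }\ell\le1,\\ \sqrt\ell&\text{if }\ell>1.\end{cases}
\]

\begin{theorem}\label{thm:all}
Let $n\ge1$ and $\delta\le1/8$. With probability at least $1-\delta$, the following hold together: inequality \eqref{eq:silvan}; inequality \eqref{eq:main} with $L=2\ln(3/\delta)$, if $n>L$; and inequality \eqref{eq:log} with the same $L$, if $n>4L$. On this event, with $\ell=\ln(1/\delta)/n$ and an absolute constant $C$,
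\begin{equation}\label{eq:rate}
\era\le\mera+\frac{C}{\sqrt m}\left(\min\{\sqrt{\ev},\ws\}\sqrt\ell+\ws\,\omega(\ell)\right).
\end{equation}
\end{theorem}

All these results hold for every fixed $\sample$. They can therefore replace \eqref{eq:source} or \eqref{eq:silvan} in the bounds to the Rademacher Complexity and to the Supremum Deviations of~\cite{Pel20,PV21}.

\section{Optimality of the new bounds}\label{sec:lower}

We consider error terms that depend in any way on $n,m,\delta,\hat z,\hat\nu,\ws$, and that are nondecreasing in $\mera$ and $\ev$. This covers the explicit bounds of~\cite{Pel20,PV21} and ours. We use the normalization $\hat z=\hat\nu=\ws=1$. Let $\Gamma$ denote a standard normal variable.

\begin{theorem}\label{thm:lower}
Fix $n\ge1$ and $\delta\le1/8$, and let $\ell=\ln(1/\delta)/n$. For each $m$, let $\Psi_m:[0,\infty)^2\to\R$ be nondecreasing in both arguments. Suppose that
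\[
\Pr\left(\era>\mera+\frac{\Psi_m(\mera,\sqrt{\ev})}{\sqrt m}\right)\le\delta
\]
for every sample of size $m$ and every $\F$ that contains the zero function and has $\hat z=\hat\nu=\ws=1$. Then, for all $r>0$ and $t\ge0$,
\begin{align*}
\liminf_{m\to\infty}\Psi_m(r,t)
&\ge\max\left\{\min\{t,1\}\frac{\Phi^{-1}(1-2\delta)}{\sqrt n},\;\E\big[(\Gamma-\Phi^{-1}(e^{-\ell}))_+\big]\right\}\\
&\ge c\left(\min\{t,1\}\sqrt\ell+\omega(\ell)\right),
\end{align*}
where $c>0$ is an absolute constant.
\end{theorem}

Among such bounds, \eqref{eq:rate} therefore has the optimal order for every $n$, every $\delta\le1/8$ and every observed value of $\ev$. In particular, when $n\le\ln(1/\delta)$, where Theorem~\ref{thm:main} does not apply, \eqref{eq:silvan} can be improved by at most a constant factor. Letting $n\to\infty$ and then $\delta\to0$ shows that the constant $2$ under the square root in \eqref{eq:main} cannot be lowered.

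\section{Numerical comparison}\label{sec:num}

Let $\kappa=\sqrt{\ev}/\ws$ and $\ell=\ln(1/\delta)/n$. The ratio between the errors in \eqref{eq:main} and \eqref{eq:silvan} is $(\kappa/\sqrt2+\frac54\sqrt\ell)/(1-\ell)$, for every $m$. Table~\ref{tab} evaluates this formula.

\begin{table}[h]
\centering
\caption{Error of \eqref{eq:main} divided by the error of \eqref{eq:silvan}, for $\delta=0.05$.}\label{tab}
\setlength{\tabcolsep}{9pt}
\begin{tabular}{lcccc}
\toprule
&$\kappa=1$&$\kappa=1/2$&$\kappa=1/4$&$\kappa=0$\\
\midrule
$n=25$&1.29&0.89&0.69&0.49\\
$n=100$&0.95&0.59&0.41&0.22\\
$n=1000$&0.78&0.42&0.25&0.07\\
\bottomrule
\end{tabular}
\end{table}

To certify an error $\eta\ws/\sqrt m$ with $\eta\le1$, the bound \eqref{eq:silvan} needs $4\ln(1/\delta)/\eta^2$ trials, while \eqref{eq:main} needs $O((\kappa^2/\eta^2+1/\eta)\ln(1/\delta))$.

Small values of $\kappa$ occur for natural sets of functions. Let $\F$ consist of the indicators of $N\ge2$ disjoint blocks of $m/N$ points. As $m\to\infty$, $v/\ws^2$ tends to the variance of the maximum of $N$ independent standard normals, which is of order $1/\ln N$. The gain can also be polynomial. Let $\sample=\{1,\dots,d\}^2$, and let $\F$ be the set of rank-one functions $f(i,j)=d\,a_ib_j$ with $a,b$ unit vectors. Then $\ws=1$, and $Z$ is the operator norm of a $d\times d$ matrix of signs, whose fluctuations are of order $d^{-1/6}$~\cite{Sos02}. For fixed $n$, $\kappa$ is then $O(m^{-1/12})$ in probability.

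\section{Conclusions}

The leading term in the error of the $n$-MCERA is governed by the variance of the trials, and this variance can be read from the trials themselves. The wimpy variance is needed only in a second term, whose order we have determined. We do not know the best constant in that term. Our lower bound also leaves open whether the maximizing functions found in the trials, which our bounds ignore, can be used to certify a smaller error.

\appendix
\section{Missing proofs}

\subsection{Proof of Theorem~\ref{thm:eb}}

\begin{proof}
We may assume that $Y$ is not constant. Let $X=\E[Y]-Y$ and $X_j=\E[Y]-Y_j$, so that $\E[X_+]=\E[X_-]>0$. For $0<\lambda<1/b$, define
\[
\psi=\psi(\lambda)\doteq\frac{\lambda^2}{2(1-\lambda b)},\qquad
e_\lambda(x)\doteq\begin{cases}\exp(\lambda x-\psi x^2)&\text{if }x\le0,\\ 1+\lambda x&\text{if }x>0.\end{cases}
\]
The function $e_\lambda(x)$ is positive and increasing in $x$. For $x\le0$ it is nonincreasing in $\lambda$.

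\emph{Step 1: the weights have mean at most one.}
Let $w\ge0$. The inequality $e^u\ge1+u+u^2/2$ with $u=\lambda w+\psi w^2$ gives
\[
\frac1{e_\lambda(-w)}\ge p(w)\doteq(1+\lambda w)(1+\psi w^2)+\frac{\lambda^2w^2}2 .
\]
Using $\lambda^2/2=\psi(1-\lambda b)$, we compute
\[
1-(1-\lambda w)p(w)=w^2\left(\frac{\lambda^2}2-\psi+\frac{\lambda^3w}2+\lambda^2\psi w^2\right)=\lambda\psi\,w^2(w-b)(1+\lambda w).
\]
The function $r(w)\doteq(1+\lambda w)/p(w)$ is decreasing, since $1/r(w)=1+\psi w^2+\lambda^2w^2/(2+2\lambda w)$. Hence
\[
e_\lambda(-w)-1+\lambda w\le\lambda\psi\,r(w)\,w^2(w-b)\le\lambda\psi\,r(b)\,w^2(w-b).
\]
Set $w=X_-$ and take expectations. By \eqref{eq:third}, the expectation of the right side is at most $0$. Therefore
\begin{equation}\label{eq:theta}
\theta_\lambda\doteq\frac{\E[1-e_\lambda(-X_-)]}{\E[X_+]}\ge\lambda .
\end{equation}
Moreover, $\theta_\lambda$ is nondecreasing in $\lambda$.

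\emph{Step 2: all values of $\lambda$ at once.}
Let $q_\lambda(x)=e_\lambda(x)$ for $x\le0$ and $q_\lambda(x)=1+\theta_\lambda x$ for $x>0$. By \eqref{eq:theta}, $q_\lambda\ge e_\lambda$ and $\E[q_\lambda(X)]=1$. If $\lambda<\lambda'$, then $q_{\lambda'}-q_\lambda$ is nonpositive on $(-\infty,0]$ and nonnegative on $(0,\infty)$. So, for every nondecreasing $h$,
\[
\E\big[h(X)(q_{\lambda'}-q_\lambda)(X)\big]=\E\big[(h(X)-h(0))(q_{\lambda'}-q_\lambda)(X)\big]\ge0 .
\]
Let $\mathcal V$ be the finite set of values of $X$, let $P$ be the law of $(X_1,\dots,X_n)$, and let $Q_\lambda$ be the product probability measure with density $\prod_jq_\lambda(x_j)$ with respect to $P$. Applying the last display to one coordinate at a time, we get $Q_\lambda(A)\le Q_{\lambda'}(A)$ for every coordinatewise increasing set $A\subseteq\mathcal V^n$.

Each set $B_\lambda\doteq\{x\in\mathcal V^n:\prod_je_\lambda(x_j)\ge e^{n\ell}\}$ is increasing. Since $\mathcal V^n$ is finite, there are $\lambda_1<\dots<\lambda_N$ with $\bigcup_\lambda B_\lambda=\bigcup_kB_{\lambda_k}$. Let $A_k=B_{\lambda_1}\cup\dots\cup B_{\lambda_k}$, $A_0=\emptyset$ and $\lambda_0=\lambda_1$. The density of $Q_{\lambda_k}$ is at least $e^{n\ell}$ on $A_k\setminus A_{k-1}$, and $A_{k-1}$ is increasing. Thus
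\[
e^{n\ell}P(A_k\setminus A_{k-1})\le Q_{\lambda_k}(A_k)-Q_{\lambda_k}(A_{k-1})\le Q_{\lambda_k}(A_k)-Q_{\lambda_{k-1}}(A_{k-1}).
\]
Summing over $k$ gives $P(A_N)\le e^{-n\ell}$. So, with probability at least $1-e^{-n\ell}$,
\begin{equation}\label{eq:good}
\frac1n\sum_{j=1}^n\ln e_\lambda(X_j)<\ell\qquad\text{for all }\lambda\in(0,1/b).
\end{equation}

\emph{Step 3: the choice of $\lambda$.}
Assume \eqref{eq:good}, and let $D=\frac1n\sum_jX_j=\E[Y]-\bar Y$. We may assume $D>0$. The function $\ln e_\lambda(x)+\psi x^2$ is continuously differentiable and linear for $x\le0$. For $x>0$ its second derivative is $2\psi-\lambda^2/(1+\lambda x)^2\ge0$. It is therefore convex. Since $\frac1n\sum_jX_j^2=D^2+s^2$, Jensen's inequality and \eqref{eq:good} give
\[
\ln(1+\lambda D)\le\ell+\psi s^2\qquad\text{for all }\lambda\in(0,1/b).
\]
If $s=0$, let $\lambda\to1/b$ to get $D\le b(e^\ell-1)\le b\ell/(1-\ell)$. If $s>0$, choose $1/\lambda=b+s/\sqrt{2\ell}$. Then $\psi s^2=\lambda s\sqrt{\ell/2}=\ell(1-\lambda b)$. Hence $u\doteq\ell+\psi s^2$ satisfies $u\le2\ell$ and $u/\lambda=s\sqrt{2\ell}+b\ell$. We conclude that
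\[
D\le\frac u\lambda\cdot\frac{e^u-1}u\le\big(s\sqrt{2\ell}+b\ell\big)\frac{e^{2\ell}-1}{2\ell}\le\frac{s\sqrt{2\ell}+b\ell}{1-\ell},
\]
where the last step uses $e^{2\ell}\le(1+\ell)/(1-\ell)$.
\qed
\end{proof}

\subsection{Proof of Lemma~\ref{lem:mgf}}

\begin{proof}
Let $Q$ be the law on $\cube$ with density proportional to $e^{-\lambda Z}$, and let $H$ be its relative entropy with respect to the uniform law. Take $X$ uniform on $\cube$ and $U_1,\dots,U_m$ uniform on $[0,1]$, all independent. We build $Y\in\cube$ one coordinate at a time. Let $u_i$ be the mean under $Q$ of the $i$-th sign, given that the previous signs are $Y_1,\dots,Y_{i-1}$. Set $Y_i=-X_i$ if $U_i<(u_iX_i)_-$, and $Y_i=X_i$ otherwise.

The conditional mean of $Y_i$ given the past is $u_i$, so $Y$ has law $Q$. The sign $X_i$ is independent of $u_i$. By the chain rule and Pinsker's inequality,
\[
\sum_i\E[(u_iX_i)_-^2]=\frac12\sum_i\E[u_i^2]\le H .
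\]
Now $Z(X)-Z(Y)\le\langle t(X),X-Y\rangle$, and $U_i$ is independent of $(X,u_i)$. By the Cauchy--Schwarz inequality,
\[
\E[Z(X)-Z(Y)]\le2\sum_i\E\big[|t_i(X)|\,(u_iX_i)_-\big]\le2\ws\sqrt H .
\]
Finally, $\ln\E[e^{\lambda(\E[Z]-Z)}]=\lambda\E[Z(X)-Z(Y)]-H\le2\lambda\ws\sqrt H-H\le\lambda^2\ws^2$.
\qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cov}}

\begin{proof}
For $F:\cube\to\R$, let $\partial_iF(x)\doteq x_i(F(x)-F(x^{(i)}))/2$, which does not depend on $x_i$. For $\rho\in[0,1]$, let $Y^x$ be a vector of independent signs with $\Pr(Y^x_i=x_i)=(1+\rho)/2$, and let $N_\rho F(x)\doteq\E[F(Y^x)]$. The operator $N_\rho$ multiplies the monomial $\prod_{i\in I}x_i$ by $\rho^{|I|}$. If $Z_I$ and $G_I$ are the coefficients of $Z$ and $G$ in this orthonormal basis, then
\begin{equation}\label{eq:rep}
\int_0^1\sum_{i=1}^m\E[(N_\rho\partial_iZ)\,\partial_iG]\,d\rho
=\int_0^1\sum_{I\ne\emptyset}|I|\rho^{|I|-1}Z_IG_I\,d\rho=\Cov(Z,G).
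\end{equation}
Fix $\rho$, and let $a_i(x)=x_iN_\rho\partial_iZ(x)$ and $c_i(x)=x_i\partial_iG(x)$. Both change sign when $x_i$ is reversed. Hence
\[
\E[(N_\rho\partial_iZ)\,\partial_iG]=\E[a_ic_i]=2\E[a_i(c_i)_+]\le2\E[(a_i)_+(c_i)_+].
\]
If $c_i(x)>0$, then $Z(x)>Z(x^{(i)})$, because $G$ is a nondecreasing function of $Z$. So $(c_i)_+\le\gamma\,(\Delta_i)_+$, and \eqref{eq:grad} gives $\sum_i(c_i)_+^2\le\gamma^2\ws^2$.

Since $\partial_iZ$ does not depend on the $i$-th sign, $a_i(x)=\E[\Delta_i(Y^x)\mid Y^x_i=x_i]$. By Jensen's inequality and \eqref{eq:grad},
\[
\sum_i(a_i(x))_+^2\le\sum_i\E\big[(\Delta_i(Y^x))_+^2\mid Y_i^x=x_i\big]\le\frac2{1+\rho}\,\E\sum_i(\Delta_i(Y^x))_+^2\le\frac{2\ws^2}{1+\rho}.
\]
The Cauchy--Schwarz inequality and \eqref{eq:rep} now give
\[
\Cov(Z,G)\le2\ws^2\,\E[\gamma]\int_0^1\sqrt{\frac2{1+\rho}}\,d\rho=(8-4\sqrt2)\,\ws^2\,\E[\gamma].
\]
\qed
\end{proof}

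\subsection{Proof of Theorem~\ref{thm:moments}}

\begin{proof}
Let $K\doteq(8-4\sqrt2)\ws^2<2.35\,\ws^2$.

(i) Let $R(w)\doteq\int_0^\infty e^{-wu-u^2/2}\,du$ be the Mills ratio. It is decreasing, $R(0)=\sqrt{\pi/2}$, and $R'(w)=wR(w)-1$. Let $\beta\doteq\sqrt{8/\pi}$, so that $\beta R(0)=2$. Define
\[
g(w)\doteq w^2+2-\beta\,(w+R(w))\quad\text{for }w\ge0,\qquad g(w)\doteq0\quad\text{for }w<0 .
\]
Then $g(0)=0$. For $w\ge0$, the derivative $g'(w)=w(2-\beta R(w))$ is a product of two nonnegative increasing functions. So $g$ is differentiable, nondecreasing and convex on $\R$, and
\[
wg(w)-g'(w)=w_+^3-\beta w_+^2 .
\]
Let $V=W/\sqrt K$. By convexity, Theorem~\ref{thm:cov} applies to $G=g(V)$ and $\gamma=g'(V)/\sqrt K$. It gives $\E[Vg(V)]\le\E[g'(V)]$, that is, $\E[W_+^3]\le\beta\sqrt K\,\E[W_+^2]$. Finally, $\beta\sqrt K<2.45\,\ws$.

(ii) Let $(X,\xi)$ be either $(W,0)$ or $(-W,\zeta)$, and let $M_k\doteq\E[X_+^k]$. We claim that
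\begin{equation}\label{eq:rec}
M_{k+1}\le k\,(KM_{k-1}+2\xi M_k),\qquad k\ge3 .
\end{equation}
For $X=W$, this is Theorem~\ref{thm:cov} with $G=W_+^k$ and $\gamma=kW_+^{k-1}$.

For $X=-W$, take $G=-(X-2\zeta)_+^k$, which is a nondecreasing function of $Z$. If $\Delta_i(x)>0$, then \eqref{eq:grad} gives $X(x)<X(x^{(i)})\le X(x)+2\zeta$. By the mean value theorem, we may take $\gamma=kX_+^{k-1}$. Theorem~\ref{thm:cov} yields $\E[X(X-2\zeta)_+^k]\le kKM_{k-1}$. Since $y_+^{k+1}\le y(y-2\zeta)_+^k+2\zeta k\,y_+^k$ for all real $y$, \eqref{eq:rec} follows.

Let $c=\ws+2\xi$. We prove $M_k\le\frac{k!}2c^{k-2}M_2$ by induction, and we may assume $M_2>0$. The case $k=2$ is trivial. By $M_3^2\le M_2M_4$ and \eqref{eq:rec}, the ratio $r=M_3/M_2$ satisfies $r^2\le3K+6\xi r\le9\ws^2+6\xi r$. Hence $r\le3\ws+6\xi=3c$, which is the case $k=3$. For $k\ge3$, \eqref{eq:rec} and the induction hypothesis give
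\[
M_{k+1}\le\frac{k!}2c^{k-3}M_2\,(K+2\xi kc)\le\frac{(k+1)!}2c^{k-1}M_2,
\]
because $K+2\xi kc\le k\ws c+2\xi kc=kc^2$.

(iii) Let $F=(Z-q)_+$, and assume that $F$ is not identically zero. Jensen's inequality under the law with density $F^2/\E[F^2]$ shows that the left side in Theorem~\ref{thm:lsi} is at least $\E[F^2]\ln(1/\Pr(F>0))$. By \eqref{eq:grad}, the right side is at most $4\ws^2\Pr(F>0)$. Thus $\E[F^2]\le4\ws^2p/\ln(1/p)$, and the claim follows from $\E[F]^2\le p\,\E[F^2]$.
\qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:tail}}

\begin{proof}
We may assume $v>0$. Recall that $\sqrt m(\era-\mera)=\E[Z]-\bar Z$. By Theorem~\ref{thm:moments}(ii), Theorem~\ref{thm:bernstein} applies to $X=-W$ with $c=\ws+2\zeta$, and to $X=W$ with $c=\ws$. Taking $y=\sqrt m\,\varepsilon$ gives the two bounds that involve $v$. Lemma~\ref{lem:mgf}, independence and Markov's inequality give $\Pr(\E[Z]-\bar Z\ge y)\le\exp(-ny^2/(4\ws^2))$, which is the remaining bound.
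\qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Let $\ell=L/n$. By Theorem~\ref{thm:moments}(i), $Y=Z$ satisfies \eqref{eq:third} with $b=\frac52\ws$. By Theorem~\ref{thm:moments}(ii) with $k=3$, $Y=-Z$ satisfies \eqref{eq:third} with $b=3\ws+6\zeta$. In both cases $s^2=\ev$. Apply Theorem~\ref{thm:eb} and divide by $(1-\ell)\sqrt m$.
\qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:log}}

\begin{proof}
Let $\ell=L/n$ and $p=4\ell<1$. Let $q$ be the largest value of $Z$ with $\Pr(Z\ge q)\ge p$. Then $\Pr(Z>q)<p$. For $Y\doteq\min\{Z,q\}$, Theorem~\ref{thm:moments}(iii) gives
\begin{equation}\label{eq:bias}
\E[Z]-\E[Y]\le\frac{8\ws\ell}{\sqrt{\ln(1/(4\ell))}} .
\end{equation}
It remains to bound $D\doteq\E[Y]-\bar Z$. If $Y$ is constant, then $D\le0$. Otherwise $b\doteq q-\E[Y]$ is positive, and \eqref{eq:third} holds because $Y-\E[Y]\le b$.

The variables $Y_j=\min\{Z_j,q\}$ satisfy $\bar Y\le\bar Z$ and $s^2=\frac1{2n^2}\sum_{j,k}(Y_j-Y_k)^2\le\ev$. By Theorem~\ref{thm:eb}, with probability at least $1-\delta/2$ we have $(1-\ell)D\le\sqrt{2\ev\ell}+b\ell$. Since $b=q-\bar Z-D$, this is the same as
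\begin{equation}\label{eq:trunc}
D\le\sqrt{2\ev\ell}+\ell\,(q-\bar Z).
\end{equation}
The number $N$ of trials with $Z_j\ge q$ is binomial with mean at least $4L$. By the multiplicative Chernoff bound,
\[
\Pr(N\le L)\le\Pr(N\le\E[N]/4)\le\exp(-9\E[N]/32)\le e^{-L}=\delta/2 .
\]
If $N>L$, then $n\ev\ge L(q-\bar Z)_+^2$, so $\ell(q-\bar Z)\le\sqrt{\ev\ell}$. Together with \eqref{eq:trunc}, this gives $D\le(1+\sqrt2)\sqrt{\ev\ell}$ with probability at least $1-\delta$. Add \eqref{eq:bias} and divide by $\sqrt m$.
\qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:all}}

\begin{proof}
We first show that \eqref{eq:silvan} fails with probability at most $\delta-\delta^2/3$. Let $\Lambda=\ln(1/\delta)=n\ell$ and $V=n\sqrt\ell\,(\E[Z]-\bar Z)/\ws$. Then $\E[V]=0$, and $\E[e^V]\le e^\Lambda$ by Lemma~\ref{lem:mgf}. Inequality \eqref{eq:silvan} fails exactly when $V>2\Lambda$. The function $e^y-1-y$ is nonnegative, and it increases for $y\ge0$. By Markov's inequality,
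\[
\Pr(V>2\Lambda)\le\frac{e^\Lambda-1}{e^{2\Lambda}-1-2\Lambda}=\frac{\delta(1-\delta)}{1-\delta^2(1+2\Lambda)}\le\frac{\delta(1-\delta)}{1-2\delta/3}\le\delta-\frac{\delta^2}3 .
\]
Here we used $\delta(1+2\Lambda)\le2/3$ for $\delta\le1/8$. With $L=2\ln(3/\delta)$, inequalities \eqref{eq:main} and \eqref{eq:log} fail with probability at most $\delta^2/9$ and $2\delta^2/9$, respectively. A union bound proves the first claim.

If $\ev\ge\ws^2$, then \eqref{eq:rate} follows from \eqref{eq:silvan}. The same is true if $\ell>1/64$, because then $\sqrt\ell\le19\,\omega(\ell)$. In the remaining case, $L/n\le4\ell\le1/16$ and $\ln(n/(4L))\ge\ln(1/(16\ell))\ge\frac14\ln(e/\ell)$. Then \eqref{eq:rate} follows from \eqref{eq:log}.
\qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Take $m$ distinct sample points, and identify a function with its vector of values. Let $\one$ be the all-ones vector, $\eta=m^{-1/4}$, and $S(x)=m^{-1/2}\sum_ix_i$. For $\theta,\alpha\ge0$, let $B(\theta,\alpha)\doteq\{\theta\one+\alpha y:y\in\cube\}$. The maximum of $m^{-1/2}\langle f,x\rangle$ over $f\in B(\theta,\alpha)$ is $\theta S(x)+\alpha\sqrt m$. For large $m$, the two sets $\F$ below lie in $[-1,1]^m$ and contain $0$ and $\one$. So they have $\hat z=\hat\nu=\ws=1$.

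\emph{The second term of the maximum.}
Fix $a>\Phi^{-1}(e^{-\ell})$, and let
\[
\F=\{0\}\cup B(1-\eta,\eta)\cup B(0,\eta+a/\sqrt m).
\]
For large $m$, $Z=m^{1/4}+\max\{(1-\eta)S,a\}$. By the Central Limit Theorem, the probability that all $n$ trials equal $m^{1/4}+a$ tends to $\Phi(a)^n>\delta$. On this event, for large $m$, we have $\ev=0$, $\mera\le r$, and
\[
\sqrt m\,(\era-\mera)=d_m\doteq\E\big[((1-\eta)S-a)_+\big].
\]
The hypothesis and the monotonicity of $\Psi_m$ force $\Psi_m(r,t)\ge d_m$ for large $m$. Since $\E[S^2]=1$, uniform integrability gives $d_m\to\E[(\Gamma-a)_+]$. Now let $a$ decrease to $\Phi^{-1}(e^{-\ell})$.

\emph{The first term of the maximum.}
We may assume $t>0$. Fix $0<\theta<\min\{t,1\}$, and let $\F=\{0,\one\}\cup B(\theta,\eta)$. Then $Z=\theta S+m^{1/4}$ unless $|S|>m^{1/4}$, which has probability at most $2e^{-\sqrt m/2}$. For large $m$, both sides are bounded by $\sqrt m$ in absolute value, so $\E[Z]=m^{1/4}+o(1)$. It follows that $\mera\to0$ in probability, and that
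\[
\big(\sqrt m\,(\era-\mera),\,\sqrt{\ev}\big)\to(-\theta\bar\Gamma,\,\theta s_\Gamma)\quad\text{in law}.
\]
Here $\bar\Gamma$ and $s_\Gamma^2$ are the mean and the empirical variance of $n$ independent standard normals. They are independent, and $ns_\Gamma^2$ is chi-squared with $n-1$ degrees of freedom (it is $0$ if $n=1$). The median of a chi-squared law is at most its mean, so $\Pr(s_\Gamma<1)\ge1/2$. Hence, for every $y<\theta\,\Phi^{-1}(1-2\delta)/\sqrt n$,
\[
\liminf_{m\to\infty}\Pr\big(\sqrt m\,(\era-\mera)>y,\ \sqrt{\ev}<t,\ \mera<r\big)\ge\frac12\Pr(\theta\bar\Gamma>y)>\delta .
\]
This forces $\Psi_m(r,t)\ge y$ for large $m$. Let $y$ and then $\theta$ increase to their upper limits.

\emph{The order of the two terms.}
The ratio $\Phi^{-1}(1-2\delta)/\sqrt{\ln(1/\delta)}$ is positive and continuous on $(0,1/8]$, and it tends to $\sqrt2$ as $\delta\to0$. The function $\ell\mapsto\E[(\Gamma-\Phi^{-1}(e^{-\ell}))_+]$ is positive and continuous on $(0,\infty)$. We have $\E[(\Gamma-a)_+]\sim(1-\Phi(a))/a$ as $a\to\infty$, and $\E[(\Gamma-a)_+]\sim|a|$ as $a\to-\infty$. So this function is asymptotic to $\ell/\sqrt{2\ln(1/\ell)}$ as $\ell\to0$, and to $\sqrt{2\ell}$ as $\ell\to\infty$. Its ratio to $\omega(\ell)$ is therefore bounded away from zero, which proves the last inequality.
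\qed
\end{proof}

\end{document}
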